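\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hyp}{{}_2F_1}

\begin{document}

\title{An elementary derivation of the high-temperature convolution of two symmetric Bernoulli laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Mergny's formulas for the high-temperature convolution of the symmetric Bernoulli law with itself. Two fractional linear substitutions in a Beta integral give the Stieltjes transform for every value $c>0$ of the parameter. A second-order differential equation and a reflection then give the density. Mergny's expression is obtained directly when $c$ is not an even integer, and as a limit when it is. The proof uses no Bessel function, contiguous relation or analytic continuation in $c$. It also shows, for all $c>0$, that the result is a probability measure without singular part, and gives the rate at which its density diverges at $-1$, $0$ and $1$.
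\end{abstract}

\maketitle

\section{Introduction}

The limiting spectrum of a sum of two large symmetric matrices depends on the relative position of their eigenvectors. A uniformly random permutation of a common eigenbasis leads to the classical convolution $\mu_A\ast\mu_B$ of the two spectra. A uniformly random rotation leads to the free convolution $\mu_A\boxplus\mu_B$ \cite{Voi}.

{\bf The high-temperature convolution -}
Refs.\ \cite{MP,BGCG} connect these two operations by a family $\oplus_c$, $c>0$. For compactly supported probability measures, call $\nu$ the \emph{Markov-Krein transform} of index $c$ (MKT$_c$) of $\mu$ if, for large real $z$,
\begin{equation}
\label{eq:MK}
\int\frac{\dd\nu(y)}{(z-y)^{c}}=\exp\left[-c\int\log(z-x)\,\dd\mu(x)\right].
\end{equation}
Expanding at infinity shows that either measure determines the moments of the other. By definition, $\mu_A\oplus_c\mu_B$ is the measure whose MKT$_c$ is $\nu_A\ast\nu_B$, where $\nu_A,\nu_B$ are the transforms of $\mu_A,\mu_B$. Both sides of Eq.\ \eqref{eq:MK} behave as $z^{-c}$ at infinity, so they agree if and only if their logarithmic derivatives do. The definition therefore says that the Stieltjes transform $G^{(c)}(z):=\int(z-x)^{-1}\dd(\mu_A\oplus_c\mu_B)(x)$ satisfies, for large $z$,
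\begin{equation}
\label{eq:def}
G^{(c)}(z)=-\frac1c\,\frac{(U^{(c)})'(z)}{U^{(c)}(z)},
\qquad
U^{(c)}(z):=\E\,(z-Y_A-Y_B)^{-c},
\end{equation}
with $Y_A\sim\nu_A$ and $Y_B\sim\nu_B$ independent. By Fubini's theorem, $U^{(c)}(z)$ is also the integral $\Gamma(c)^{-1}\int_0^\infty \ee^{-zs}s^{c-1}\,\E\ee^{sY_A}\,\E\ee^{sY_B}\,\dd s$ taken as its definition in Ref.\ \cite{M22}.

In that paper, Mergny computed this convolution for two symmetric Bernoulli laws, and we know of no other derivation of his result. He converts a confluent hypergeometric function into a Bessel function, and then applies a product formula, an integral representation of $K_0$, a tabulated integral of two Bessel functions and a contiguous relation. For the density, he splits two Euler integrals at their singular point, evaluates the pieces for small $c$ and continues them in $c$. The absence of a singular part is stated without proof. More recently, he proved that $\oplus_c$ preserves probability measures with a finite logarithmic moment, using a convolution theorem for universally prestarlike functions \cite{M26}. That theorem does not give the density.

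Here we derive the example from the definition, using no result of Refs.\ \cite{M22,M26}. There are two simplifications. First, we keep $U^{(c)}$ as an average over two Beta variables, where changes of variable suffice. Second, the imaginary part of this function on its cut solves a differential equation, so it can be read off from one logarithmic singularity. A reflection supplies the real part, and no integral has to be evaluated on the cut.

The tools are classical. The MKT$_c$ of a Bernoulli law is known \cite{CR,MP}. Reducing an Euler integral with four singular points by a fractional linear map is standard, and $U^{(c)}$ is a double average in the sense of Carlson \cite{Car}. Our function $\Phi(u)$ is a multiple of the Legendre function $Q_{c/2-1}(2u-1)$, whose Wronskian and values on the cut \cite{DLMF} we rederive. The positivity argument is Hille's Green's transform \cite{Hil}; the zeros of hypergeometric functions were already counted in Ref.\ \cite{VV}. Densities given by the inverse squared modulus of a solution of a differential equation are familiar from high-temperature ensembles \cite{ABG,TT,FM} and from ratios of hypergeometric functions \cite{DK}.

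\section{Main result}

Throughout, $\mu:=\frac12\delta_{-1/2}+\frac12\delta_{1/2}$. We write $\hyp(a,b;c;y)$ for the series $\sum_{k\ge0}\frac{(a)_k(b)_k}{(c)_k\,k!}y^k$, continued to $\mathbb{C}\setminus[1,\infty)$. Eqs.\ \eqref{eq:G}, \eqref{eq:density} and \eqref{eq:special} below are the formulas of Ref.\ \cite{M22}.

{\bf Expression for the Stieltjes transform -}
For every $c>0$, $\mu\oplus_c\mu$ is a symmetric probability measure on $[-1,1]$, and for $z\in\mathbb{C}\setminus[-1,1]$,
\begin{equation}
\label{eq:G}
G^{(c)}(z)=\frac1z\,
\frac{\hyp\left(\frac c2,1+\frac c2;c;z^{-2}\right)}{\hyp\left(\frac c2,\frac c2;c;z^{-2}\right)} .
\end{equation}
This measure converges weakly to $\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$ as $c\to0^+$, and to the arcsine law on $[-1,1]$ as $c\to\infty$.

{\bf Expression for the density -}
For every $c>0$, $\mu\oplus_c\mu$ is absolutely continuous. Call its density $\rho_c$, and set
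\begin{gather*}
V_1(u):=\hyp\left(1-\tfrac c2,\tfrac c2;1;u\right),\qquad
V_2(u):=\hyp\left(2-\tfrac c2,1+\tfrac c2;2;u\right),\\
D(u):=V_1(u)^2+2\cos\left(\tfrac{c\pi}{2}\right)V_1(u)V_1(1-u)+V_1(1-u)^2 .
\end{gather*}
If $c$ is not an even integer, then for $0<|x|<1$,
\begin{equation}
\label{eq:density}
\rho_c(x)=\frac{(2-c)\sin(c\pi/2)}{2\pi}\,
\frac{|x|\left[V_1(1-x^2)V_2(x^2)+V_1(x^2)V_2(1-x^2)\right]}{D(x^2)} .
\end{equation}
For each such $x$, $\rho_c(x)$ is continuous in $c>0$, so at an even integer it is the limit of Eq.\ \eqref{eq:density}. For every $c>0$, the density diverges at $0$ and $\pm1$ as
\begin{equation}
\label{eq:edges}
\rho_c(x)\underset{x\to0}{\sim}\frac{1}{2c\,|x|\log^2|x|},
\qquad
\rho_c(x)\underset{|x|\to1^-}{\sim}\frac{1}{c\,(1-|x|)\log^2(1-|x|)} .
\end{equation}
Finally,
\begin{equation}
\label{eq:special}
\rho_1(x)=\frac{1}{2|x|(1-x^2)\left[K(x^2)^2+K(1-x^2)^2\right]},
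\qquad
\rho_2(x)=\frac{1}{|x|(1-x^2)\left[\log^2\frac{1-x^2}{x^2}+\pi^2\right]},
\end{equation}
where $K(u):=\int_0^{\pi/2}(1-u\sin^2\theta)^{-1/2}\dd\theta$. (In the definition of $K$ printed in Ref.\ \cite{M22}, $u^2$ should be read as $u$.)

\section{Derivation of the result}

Besides calculus and the basic theory of linear differential equations, we use two textbook facts \cite{Akh}.
\begin{enumerate}
\item \emph{Nevanlinna's theorem.} If $g$ is analytic with $\im g>0$ in the lower half-plane, and $ug(u)\to1$ as $u\to-\ii\infty$, then $g$ is the Stieltjes transform of a probability measure on $\mathbb{R}$.
\item \emph{Stieltjes inversion.} On an open interval to which $g$ extends continuously from below, this measure is absolutely continuous, with density $\pi^{-1}\im g(u-\ii0^+)$.
\end{enumerate}
Put $a:=c/2$ and $\kappa:=\Gamma(c)/\Gamma(a)^2$. Powers and logarithms take their principal values.

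{\bf Computing the function $U^{(c)}$ -}
Let $T,T'$ be independent $\mathrm{Beta}(a,a)$ variables. Their law on $(0,1)$ is
\[
\kappa\,[t(1-t)]^a\,\omega(\dd t),\qquad
\omega(\dd t):=\frac{\dd t}{t(1-t)}=\dd\log\frac{t}{1-t}.
\]
Any substitution that multiplies $t/(1-t)$ by a positive constant preserves $\omega$. We fix $z>1$ and make two such substitutions.

The first is $s=(z-1)t/(z-t)$, for which $1-s=z(1-t)/(z-t)$. It turns the normalization $\kappa\int[s(1-s)]^a\omega(\dd s)=1$ into
\begin{equation}
\label{eq:beta}
\E\,(z-T)^{-c}=[z(z-1)]^{-a}.
\end{equation}
After a shift by $1/2$, this says that the MKT$_c$ of $\mu$ is the law of $T-1/2$. Hence $U^{(c)}(z)=\E\,(z+1-T-T')^{-c}$. Averaging over $T'$ with Eq.\ \eqref{eq:beta} gives
\[
U^{(c)}(z)=\kappa\int_0^1\left[\frac{t(1-t)}{(z+1-t)(z-t)}\right]^a\omega(\dd t).
\]
The second substitution is
\[
s=\frac{zt}{z+1-t},\qquad\text{for which}\qquad
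1-s=\frac{(z+1)(1-t)}{z+1-t},\qquad
z^2-s=\frac{z(z+1)(z-t)}{z+1-t}.
\]
The bracket equals $s(1-s)/(z^2-s)$, and therefore
\begin{equation}
\label{eq:U}
U^{(c)}(z)=\Phi(z^2),\qquad \Phi(u):=\E\,(u-T)^{-a}.
\end{equation}

{\bf Computing the Stieltjes transform -}
Since $\E\,T^k=(a)_k/(c)_k$, the binomial series gives
\begin{equation}
\label{eq:euler}
\E\,(1-yT)^{-b}=\hyp(a,b;c;y),
\end{equation}
first for $|y|<1$ and then on $\mathbb{C}\setminus[1,\infty)$. By Eq.\ \eqref{eq:U}, the right-hand side of the first formula in Eq.\ \eqref{eq:def} is $z\,g(z^2)$, where
\begin{equation}
\label{eq:g}
g(u):=-\frac{\Phi'(u)}{a\,\Phi(u)}
=\frac{\E\,(u-T)^{-a-1}}{\E\,(u-T)^{-a}}
=\frac1u\,\frac{\hyp(a,a+1;c;1/u)}{\hyp(a,a;c;1/u)} .
\end{equation}
This is the formula of Eq.\ \eqref{eq:G}. It remains to find the measure behind it.

{\bf Two properties of $\Phi$ -}
The function $\Phi$ is analytic on $\mathbb{C}\setminus(-\infty,1]$. If $\im u<0$, then $(u-T)^{-a}=\ee^{\ii\pi a}(T-u)^{-a}$. Since $T$ and $1-T$ have the same law, we get the \emph{reflection}
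\begin{equation}
\label{eq:reflection}
\Phi(u)=\ee^{\ii\pi a}\,\Phi(1-u)\qquad(\im u<0).
\end{equation}
Next, $\Phi$ solves the \emph{differential equation}
\begin{equation}
\label{eq:ode}
L\Phi:=\big(u(u-1)\Phi'\big)'-a(a-1)\Phi=0 .
\end{equation}
Indeed, write $F(y):=\hyp(a,a;c;y)=\sum_kF_ky^k$, so that $\Phi(u)=u^{-a}F(1/u)=\sum_kF_ku^{-a-k}$ for $u>1$. We have
\[
Lu^{-a-k}=k(c+k-1)\,u^{-a-k}-(a+k)^2\,u^{-a-k-1},
\]
and the sum telescopes because $(k+1)(c+k)F_{k+1}=(a+k)^2F_k$.

{\bf Checking positivity -}
Fix a non-real $u$ and put $f(r):=F(r/u)$ for $0\le r\le1$. Gauss's equation $y(1-y)F''+(c-(c+1)y)F'=a^2F$ becomes $\big(r^c(u-r)f'\big)'=a^2r^{c-1}f$. Multiply by $\bar f$, integrate by parts on $[0,1]$, and divide by $u-1$:
\[
f'(1)\overline{f(1)}=\int_0^1r^c|f'|^2\,\dd r
+\frac1{u-1}\int_0^1\Big(r^c(1-r)|f'|^2+a^2r^{c-1}|f|^2\Big)\dd r .
\]
The last integral is positive, since $f(0)=1$. Thus $f(1)\ne0$, and the imaginary part of $ug(u)=1+f'(1)/(af(1))$ has the sign opposite to that of $\im u$. For $\im u<0$, Eq.\ \eqref{eq:reflection} gives $g(u)=-g(1-u)$, so
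\[
\im g(u)=\im\big[ug(u)\big]-\im\big[(1-u)g(1-u)\big]>0 .
\]
Also $ug(u)\to1$ at infinity. By Nevanlinna's theorem, $g$ is the Stieltjes transform of a probability measure $\tilde\rho$. For real $u\notin[0,1]$, Eq.\ \eqref{eq:euler} shows that $F(1/u)>0$, so $g$ is analytic and real there. Hence $\tilde\rho$ is carried by $[0,1]$.

The symmetric measure whose image under $x\mapsto x^2$ is $\tilde\rho$ has Stieltjes transform $z\,g(z^2)$. It is therefore $\mu\oplus_c\mu$, and Eq.\ \eqref{eq:G} holds on all of $\mathbb{C}\setminus[-1,1]$.

{\bf Computing the density -}
Eq.\ \eqref{eq:ode} is Gauss's equation for $V_1$, and it is invariant under $u\mapsto1-u$. So $W(u):=V_1(1-u)$ is a solution, analytic for $|u-1|<1$, with $W(1)=1$. Since $\Phi$ and $W$ are both solutions,
\begin{equation}
\label{eq:wronskian}
u(1-u)\,(W\Phi'-W'\Phi)=\gamma
\end{equation}
is a real constant. Thus $(\Phi/W)'=-\gamma/[u(u-1)W^2]$, which integrates near $u=1$ to
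\begin{equation}
\label{eq:log}
\Phi(u)=-\gamma\,W(u)\log(u-1)+H(u),
\end{equation}
with $H$ analytic at $1$ and real on the real axis. Stirling's formula gives $F_k\sim\kappa/k$, so $\Phi(u)\sim-\kappa\log(u-1)$ as $u\to1^+$. Hence $\gamma=\kappa$.

The only finite singular points of Eq.\ \eqref{eq:ode} are $0$ and $1$. So $\Phi$ continues analytically from below across $(0,1)$, where we write $\varphi(u):=\Phi(u-\ii0^+)$. The equation has real coefficients, so $\im\varphi$ is a solution on $(0,1)$. By Eq.\ \eqref{eq:log} it equals $\pi\kappa W$ near $1$, and hence on the whole interval. Moreover, Eq.\ \eqref{eq:reflection} gives $\ee^{-\ii\pi a}\varphi(u)=\overline{\varphi(1-u)}$. Therefore
\begin{equation}
\label{eq:im}
\im\varphi(u)=\pi\kappa\,V_1(1-u),\qquad
\im\big[\ee^{-\ii\pi a}\varphi(u)\big]=-\pi\kappa\,V_1(u).
\end{equation}
The first identity and Eq.\ \eqref{eq:wronskian} give $\im(\varphi'\bar\varphi)=-\pi\kappa^2/[u(1-u)]$. In particular $\varphi$ has no zero, so $g$ extends continuously to $(0,1)$ from below. By Stieltjes inversion, $\tilde\rho$ is absolutely continuous on $(0,1)$ with density $-(\pi a)^{-1}\im(\varphi'/\varphi)$. Returning to the variable $x$, we have for every $c>0$ and $0<|x|<1$,
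\begin{equation}
\label{eq:allc}
\rho_c(x)=-\frac{|x|}{\pi a}\,\im\frac{\varphi'(x^2)}{\varphi(x^2)}
=\frac{\kappa^2}{a\,|x|\,(1-x^2)\,|\varphi(x^2)|^2}.
\end{equation}

If $a$ is not an integer, the two real linear equations \eqref{eq:im} determine $\varphi$:
\begin{equation}
\label{eq:phi}
\varphi=\frac{\pi\kappa}{\sin\pi a}\,\psi,\qquad
\psi(u):=V_1(u)+\ee^{\ii\pi a}V_1(1-u).
\end{equation}
We have $|\psi|^2=D$. Termwise differentiation gives $V_1'=a(1-a)V_2$, so
\[
\im(\psi'\bar\psi)=-a(1-a)\sin(\pi a)\,\big[V_1(1-u)V_2(u)+V_1(u)V_2(1-u)\big].
\]
Inserting $\varphi'/\varphi=\psi'\bar\psi/D$ in the first expression of Eq.\ \eqref{eq:allc} proves Eq.\ \eqref{eq:density}.

{\bf The three singular points -}
As $u\to1^+$, Eq.\ \eqref{eq:log} shows that $(u-1)\Phi'(u)$ stays bounded while $\Phi(u)\to\infty$. Hence $\tilde\rho(\{1\})\le(u-1)g(u)\to0$. The relation $g(u)=-g(1-u)$ makes $\tilde\rho$ symmetric about $1/2$, so $\tilde\rho(\{0\})=0$ too. Thus $\mu\oplus_c\mu$ has no singular part. Eq.\ \eqref{eq:log} and the reflection also give $|\varphi(u)|=|\varphi(1-u)|\sim\kappa|\log u|$ as $u\to0^+$. With Eq.\ \eqref{eq:allc}, this proves Eq.\ \eqref{eq:edges}.

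{\bf Special and limiting values of $c$ -}
The values $\Phi(-\ii)$ and $\Phi'(-\ii)$ are continuous in $a>0$, as are the coefficients of Eq.\ \eqref{eq:ode}. Solving that equation along the segment from $-\ii$ to $x^2$ shows that $\varphi(x^2)$ is continuous in $a$. By Eq.\ \eqref{eq:allc}, so is $\rho_c(x)$, which settles the even integers $c$.

For $c=1$ we have $\kappa=1/\pi$, and Eq.\ \eqref{eq:euler} with $T=\sin^2\theta$ gives $V_1=2K/\pi$. Then $\varphi(u)=\frac2\pi[K(u)+\ii K(1-u)]$ by Eq.\ \eqref{eq:phi}. For $c=2$ we have $\kappa=1$ and $T$ is uniform, so $\Phi(u)=\log u-\log(u-1)$ and $\varphi(u)=\log\frac{u}{1-u}+\ii\pi$. In both cases Eq.\ \eqref{eq:allc} gives Eq.\ \eqref{eq:special}.

For the two limits, fix $u>1$. As $c\to0^+$, $T$ converges in law to $\frac12\delta_0+\frac12\delta_1$, so Eq.\ \eqref{eq:g} gives $g(u)\to\frac1{2u}+\frac1{2(u-1)}$. For $c\to\infty$, insert $\Phi'=-ag\Phi$ in Eq.\ \eqref{eq:ode}:
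\[
u(u-1)g^2-1=\frac1a\Big[\big(u(u-1)g\big)'-1\Big].
\]
The bracket is bounded uniformly in $a$, because $0<g(u)\le(u-1)^{-1}$ and $|g'(u)|\le(u-1)^{-2}$ for any probability measure on $[0,1]$. Hence $g(u)\to[u(u-1)]^{-1/2}$. For $z>1$ we conclude that
\[
G^{(c)}(z)\xrightarrow[c\to0^+]{}\frac1{4(z+1)}+\frac1{2z}+\frac1{4(z-1)},
\qquad
G^{(c)}(z)\xrightarrow[c\to\infty]{}\frac1{\sqrt{z^2-1}} .
\]
These are the Stieltjes transforms of the centered binomial law and of the arcsine law. All the measures are carried by $[-1,1]$, so weak convergence follows.

\section{Conclusion}

The whole example follows from the identity $U^{(c)}(z)=\E\,(z^2-T)^{-c/2}$, with $T\sim\mathrm{Beta}(c/2,c/2)$. This identity says that if $X\sim\mu\oplus_c\mu$, then the law of $X^2$ has Markov-Krein transform $\mathrm{Beta}(c/2,c/2)$ at the halved index $c/2$. It also explains the resemblance to the Jacobi ensemble noticed in Ref.\ \cite{M22}. For the weight $\lambda^p(1-\lambda)^q$ with $p,q>-1$, the high-temperature limit of that ensemble at index $a$ has MKT$_a$ equal to $\mathrm{Beta}(a+p+1,a+q+1)$ \cite{NTT}. The law of $X^2$ corresponds to $a=c/2$ and to the boundary values $p=q=-1$, at which the finite ensemble cannot be normalized.

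\end{document}
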